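\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pO}{\textsf{Player~1}}
\newcommand{\pT}{\textsf{Player~2}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\pre}{\mathrm{pre}}

\title{Uniformization of winning strategies\\ beyond time awareness and strong closedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-player game of infinite duration, a strategy is uniform for an equivalence relation over histories if it plays the same action after equivalent histories. Le Roux proved that winning strategies can be made uniform when the relation is time-aware, closed by adding a suffix, and strongly closed with respect to the winning condition.

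This article keeps closedness by adding a suffix and replaces the two other assumptions with a weaker one: two runs with arbitrarily long equivalent prefixes have the same winner. This suffices if the opponent has countably many actions. It also suffices for arbitrary action sets if a finite synchronous two-tape automaton recognizes the relation, and then finite memory is preserved. It does not suffice in general when the opponent has $\aleph_1$ actions. The assumption is also necessary if uniformization is to survive Boolean combinations of copies of the winning condition. As an application, for any winning condition that depends only on the set (resp.\ the multiset) of the colors seen, among countably many, a player who can win can do so knowing only the current state and the set (resp.\ the multiset) seen so far.
\end{abstract}

\section{Introduction}

Two players choose actions concurrently during infinitely many rounds, and the first one wins if the resulting run belongs to a given set $W$. An equivalence relation $\sim$ over histories describes what she cannot, or prefers not to, tell apart. The \emph{strategy uniformization} problem asks whether a winning strategy can be replaced with one that plays the same action after equivalent histories.

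Le Roux~\cite[Theorem~1]{LR} gave a positive answer under three assumptions. Equivalent histories must have the same length (time awareness). They must remain equivalent when extended alike (closedness by adding a suffix). Finally, a run must be winning as soon as it can be joined, up to $\sim$, from every prefix of some winning run (strong $W$-closedness). The third assumption is one of monotonicity. For instance, if $\sim$ counts the occurrences of each color, it allows ``red occurs infinitely often'' but not ``red occurs finitely often''. The first assumption rules out positional strategies for parity games, a limitation that is pointed out in~\cite{LR}.

This article weakens both. Say that $\sim$ is \emph{$W$-closed} if any two runs that have arbitrarily long equivalent prefixes have the same winner. For time-aware relations this predicate is defined in~\cite[Section~7]{LR}, where it is shown to be strictly weaker than strong $W$-closedness, but no uniformization result is derived from it. The main result here is that $W$-closedness and closedness by adding a suffix are sufficient when the opponent has countably many actions. They are also sufficient for arbitrary action sets when a finite synchronous two-tape automaton recognizes $\sim$, and in that case finite memory is preserved. Under strong $W$-closedness, suitably phrased, time awareness can be dropped with no restriction on the action sets. In all three cases, the existence result extends to the union of $W$ with a Rabin condition that has countably many pairs, which brings parity games within its scope. For time-aware relations the transformation of strategies remains $1$-Lipschitz continuous.

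The result is optimal in two respects. First, it fails for some game where the opponent has $\aleph_1$ actions. Second, a relation that is closed by adding a suffix is $W$-closed \emph{if and only if} uniformization holds in all the games, with countably many opponent actions, that are built from Boolean combinations of copies of $W$.

The corollaries concern games with states and countably many colors. If the winner depends only on the set of the colors that occur, the current state and the set seen so far are enough to win. If the winner depends only on how often each color occurs, the current state and the counts are enough. This covers all Muller conditions over countably many colors, Borel or not, whereas~\cite{LR} covers the upward-closed ones over finitely many colors.

As in~\cite{LR}, the uniform strategy replaces the true history with an equivalent virtual history that is compatible with the given strategy. The lexicographically least one is used there, and it may lose under $W$-closedness (Example~\ref{exa:lex}). Here the virtual history is cut into blocks. Each block must already show a prescribed part of what the whole history shows, and the blocks are minimized one after the other. Along a run, each block is revised only finitely often.

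\paragraph*{Related works}

The closest work is~\cite{LR}, from which the framework and the use of virtual histories are taken. Kozachinskiy~\cite{Koz} obtained nearly tight memory bounds for one of its corollaries, where the relation is ``same state and same sequence of colors''. Bowler and Carmesin~\cite[Section~4]{BC} also simplify winning strategies by means of auxiliary plays and a well-order. I know of no earlier general uniformization theorem under $W$-closedness.

Several ingredients are classical. Galvin and Telg\'arsky~\cite{GT} derive stationary strategies in topological games with monotone winning conditions, and the strongly closed case of Theorem~\ref{thm:main} is close to their work in spirit. Debs~\cite{Debs} showed that stationary strategies do not always suffice in such games, while Dorais and Mummert~\cite{DM} showed that they do in Choquet games on second-countable $T_1$ spaces. Comparing runs by reachability is how Zuther~\cite{Zuther} orders the ends of a digraph. The stabilization argument below is a finite injury argument in the style of Friedberg and Muchnik. It is akin to the search for a least locking sequence, by which a learner is made independent of the order of its data~\cite{Fulk}. The handling of Rabin pairs is inspired by the progress measures of Klarlund and Kozen~\cite{KK,Klarlund}.

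Another line of work fixes a winning condition and asks which strategies suffice in all arenas, see e.g.~\cite{Ohlmann,CO} for positional and bounded-memory strategies, \cite{Bose} for step counters, and~\cite{GW,GK} for Muller games with infinitely many colors. Positional strategies are known to suffice for parity and Rabin conditions~\cite{EJ,Klarlund}, and for countably many Rabin pairs this follows from Sun's theorem on countable unions~\cite{Sun}. These facts are recovered below as special cases and are not claimed as new.

\paragraph*{Structure of the article}

Section~\ref{sect:main} states the main results, and Section~\ref{sect:colors} applies them to games with states and colors. Section~\ref{sect:select} proves the combinatorial lemma on which they rest. Sections~\ref{sect:proof} and~\ref{sect:memory} prove the main theorem, without and with memory awareness. Section~\ref{sect:tight} proves the converse and other tightness results. The axiom of choice is used throughout.

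\section{Main definitions and results}\label{sect:main}

\paragraph*{Definitions on game theory}

The prefix relation on words is written $\sqsubseteq$, and $\sqsubset$ when strict. The prefix of length $n$ of $u$ is $u_{\le n}$, and $u_{(i,j]}$ consists of the letters $i+1$ to $j$.

A \textbf{game} is a triple $\langle A,B,W\rangle$, where $A$ and $B$ are the non-empty action sets of \pO{} and \pT{}, and $W\subseteq\Sigma^\omega$ for $\Sigma:=A\times B$. The elements of $\Sigma^*$ are the \textbf{histories}, and those of $\Sigma^\omega$ are the \textbf{runs}. A \textbf{strategy} (of \pO) is a map $s:B^*\to A$. It induces histories by $h(s,\e):=\e$ and $h(s,\beta b):=h(s,\beta)(s(\beta),b)$, and runs $h(s,\bb)$ for $\bb\in B^\omega$ by passing to the limit. It is \textbf{winning for} $X\subseteq\Sigma^\omega$ if all these runs are in $X$, and \textbf{winning} if it is winning for $W$.

\paragraph*{Definitions on equivalence relations over histories}

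A \textbf{constraint} is an equivalence relation $\sim$ over $\Sigma^*$. A strategy $s$ is a \textbf{$\sim$-strategy} if $h(s,\beta)\sim h(s,\beta')$ implies $s(\beta)=s(\beta')$. The constraint is \textbf{harmful} if there is a winning strategy but no winning $\sim$-strategy, and \textbf{harmless} otherwise.

For histories, write $\rho\preceq\rho'$ if $\rho\gamma\sim\rho'$ for some $\gamma\in\Sigma^*$. For runs, write $\br\preceq\br'$ if for every $n$ there is $m$ with $\br_{\le n}\preceq\br'_{\le m}$. Two runs $\br$ and $\br'$ \textbf{meet} if for every $n$ there are $i,j\ge n$ with $\br_{\le i}\sim\br'_{\le j}$. The constraint is
\begin{enumerate}
\item \textbf{time-aware} if $\rho\sim\rho'$ implies $|\rho|=|\rho'|$;
\item \textbf{closed by adding a suffix} if $\rho\sim\rho'$ implies $\rho\gamma\sim\rho'\gamma$ for all $\gamma\in\Sigma^*$;
\item \textbf{$W$-closed} if $\br\in W\Leftrightarrow\br'\in W$ whenever $\br$ and $\br'$ meet;
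\item \textbf{strongly $W$-closed} if $\br\in W$ and $\br\preceq\br'$ imply $\br'\in W$.
\end{enumerate}
Runs that meet satisfy $\br\preceq\br'\preceq\br$, so the fourth predicate implies the third. The second one makes $\preceq$ a preorder on histories.

A \textbf{Rabin condition for $\sim$} is given by pairs $(E_j,G_j)_{j\in\N}$ of subsets of $\Sigma^+$ such that, for $x\in\Sigma$, the membership of $\rho x$ in each of these sets depends only on $x$ and on the class of $\rho$. It is the set $R$ of the runs that have, for some $j$, infinitely many prefixes in $G_j$ and finitely many in $E_j$. The empty condition is represented by empty pairs.

\paragraph*{Definitions on automata theory}

For words of equal length, $u\|v$ is the word of the pairs of their letters. A time-aware constraint is \textbf{$2$-tape regular} if there is a deterministic automaton $(\Sigma^2,Q,q_0,F,\delta)$ with finite $Q$ such that histories $u,v$ of equal length are equivalent iff $\delta^+(u\|v)\in F$. Here $\delta^+$ gives the state reached from $q_0$, and $\Sigma$ may be infinite. A strategy $s$ has \textbf{memory} $M$ if there are $m_0\in M$, $\mu:M\times B\to M$ and $\sigma:M\to A$ such that $s=\sigma\circ\mu^+$, where $\mu^+(\e):=m_0$ and $\mu^+(\beta b):=\mu(\mu^+(\beta),b)$.

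\paragraph*{Main results}

A self-map $s\mapsto s'$ of the strategies is \textbf{$1$-Lipschitz continuous} if, for every $n$, the restriction of $s$ to $B^{\le n}$ determines that of $s'$.

\begin{theorem}\label{thm:main}
Let $\langle A,B,W\rangle$ be a game, let $\sim$ be a constraint that is closed by adding a suffix, and let $R$ be a Rabin condition for $\sim$, possibly empty. Assume one of the following.
\begin{itemize}
\item[\textup{(H1)}] $\sim$ is $W$-closed and $B$ is countable.
\item[\textup{(H2)}] $\sim$ is $W$-closed and $2$-tape regular.
\item[\textup{(H3)}] $\sim$ is strongly $W$-closed.
\end{itemize}
Then there is a self-map $s\mapsto s'$ of the strategies such that:
\begin{enumerate}
\item\label{it:win} $s'$ is a $\sim$-strategy, and it is winning for $W\cup R$ if $s$ is.
\item\label{it:lip} If $\sim$ is time-aware, the map is $1$-Lipschitz continuous.
\item\label{it:comp} If $\sim$ is time-aware and computable, $B$ is finite and $R=\emptyset$, the map can be chosen computable.
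\item\label{it:mem} Under \textup{(H2)} with $R=\emptyset$, the map can be chosen so that, if $s$ has finite memory $M$, then $s'$ has a memory of size at most $6^{N^2}$. Here $N=|M|\,|Q|\,8^{|Q|}$, and $Q$ is the state set of an automaton for $\sim$.
\end{enumerate}
\end{theorem}

The converse needs one more definition. A \textbf{game derived from} $W$ has action sets $A',B'$, a set of states with an initial state, and finitely many tapes, initially empty. The current state and the two actions determine the next state and, for each tape, a word of $\Sigma^*$ that is appended to it. Every run must write an infinite word on every tape. The winner is a Boolean function of which tapes end up in $W$. The \textbf{derived constraint} identifies two histories if they lead to the same state and, on each tape, to $\sim$-equivalent contents.

\begin{theorem}\label{thm:converse}
Let $\langle A,B,W\rangle$ be a game and let $\sim$ be closed by adding a suffix. The following are equivalent.
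\begin{enumerate}
\item $\sim$ is $W$-closed.
\item The derived constraint is harmless in every derived game with countable $B'$.
\item The derived constraint is harmless in every derived game with $A'=B'=\{0,1\}$ and two tapes, where \pO{} wins iff both tapes or neither end up in $W$.
\end{enumerate}
\end{theorem}

\paragraph*{Comments on the definitions and results}

For time-aware constraints, $W$-closedness and strong $W$-closedness are exactly the predicates of~\cite{LR}. So the existence, continuity and computability statements of \cite[Theorem~1.2]{LR} are the special case of Theorem~\ref{thm:main} where (H3) holds, $\sim$ is time-aware and $R=\emptyset$.

Without time awareness, the predicates above compare prefixes of possibly different lengths, while those of~\cite{LR} do not. This is why Theorem~\ref{thm:main} is consistent with the counterexample to dropping time awareness in~\cite[Section~8]{LR}, which is revisited in Proposition~\ref{prop:cap}.

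In each of the three cases, the map is built without looking at $W$. One map thus serves all the $W$ that satisfy the hypothesis. Under (H1) and (H2), these sets are closed under complement and under arbitrary unions and intersections. No topological assumption is made on them.

The memory bound in Theorem~\ref{thm:main}.\ref{it:mem} is larger than the bound $2^{|M||Q|}$ that~\cite{LR} obtains under strong $W$-closedness. The proof of the latter assumes that $B$ is finite, and its author reports being unable to remove this assumption. Proposition~\ref{prop:powerset} removes it for finite $M$ and $Q$.

The next example shows that a new construction is needed under (H1) and (H2).

\begin{example}\label{exa:lex}
Let $A=B=\{0,1\}$. The game stays in a state $p$ until \pT{} plays $1$, then in a state $q$ until \pO{} plays $1$, and then in a sink. \pO{} loses iff the game stays in $q$ forever. Let two histories be equivalent if they have the same length and lead to the same state. This constraint is $2$-tape regular, closed by adding a suffix, and $W$-closed. It is not strongly $W$-closed, because $\br\preceq\br'$ whenever $\br$ stays in $p$ and $\br'$ ends in $q$.

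Let $s(\beta)=1$ iff $1$ occurs in $\beta$ before the last position. This strategy is winning. For the order $0<1$, the lexicographically least $\beta\in B^n$ such that $h(s,\beta)$ leads to $q$ is $0^{n-1}1$, and $s(0^{n-1}1)=0$. So the strategy that follows least virtual histories never leaves $q$.
\end{example}

\section{Application to concurrent games with states and colors}\label{sect:colors}

An \textbf{arena} consists of action sets $A$ and $B$, a set $V$ of states with an initial state, a set $C$ of colors, and a map that assigns a next state and a color to each \emph{edge} $(v,a,b)\in V\times A\times B$. Each run produces a sequence of colors, so each subset of $C^\omega$ defines a game. A strategy \emph{depends only on} some data about the history if it is a $\sim$-strategy for the constraint ``having the same data''. No bound is assumed on the size of $V$, $A$ or $B$.

\paragraph*{Sets and multisets of colors}

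\begin{corollary}\label{cor:colors}
Consider a game on an arena where $B$ or $C$ is countable, and assume that \pO{} has a winning strategy.
\begin{enumerate}
\item If the winner is determined by the set of the colors that occur, she has a winning strategy that depends only on the current state and on the set of the colors seen so far.
\item If the winner is determined by the numbers of occurrences, in $\N\cup\{\infty\}$, of the colors, she has a winning strategy that depends only on the current state and on the multiset of the colors seen so far.
\end{enumerate}
\end{corollary}

The proof is at the end of Section~\ref{sect:proof}. The first constraint is not time-aware, and neither is strongly $W$-closed in general. The second item applies to every \emph{Muller condition}, i.e., every condition that is determined by the set of the colors seen infinitely often.

As an instance of the first item, let two players alternately claim free cells of a countably infinite board, and let the winner be any function of the two final sets of cells. A player who has a winning strategy then has one that looks only at the current position. To see this, take the positions as states, color each move by its player and its cell, and read an illegal action as claiming the first free cell.

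\paragraph*{Conjunction with energy}

Let the edges also carry real weights. The \emph{energy level} of a history is the sum of its weights, and the energy condition asks that it never be negative. The following is \cite[Corollary~7]{LR} when $V$ and $C$ are finite and the Muller condition is upward closed.

\begin{corollary}\label{cor:energy}
Let $C$ be countable. If \pO{} can win the conjunction of a Muller condition and of the energy condition, she can do so with a strategy that depends only on the current state, the multiset of the colors seen, and the energy level.
\end{corollary}

\begin{proof}
Record the energy level in the state, so that the states are $V\times\R$. Give a fresh color $\bot$ to the edges that lead to a negative level. The winner is now determined by the numbers of occurrences of the colors, so Corollary~\ref{cor:colors}.2 applies. A winning strategy never produces $\bot$, so the multisets that it encounters are those of the original arena.
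\end{proof}

\paragraph*{Parity and Rabin conditions}

Let $\sim$ be ``same state'' and let $W=\emptyset$, so that (H3) holds. Countably many Rabin pairs of sets of edges define a Rabin condition for $\sim$. Theorem~\ref{thm:main} then yields the known fact that a player who can win such a condition, e.g.\ a parity condition with finitely many priorities, can do so positionally.

\section{Selecting representatives}\label{sect:select}

This section involves no game. It fixes the following data:
\begin{itemize}
\item a non-empty set $B$ and an equivalence relation $\approx$ over $B^*$;
\item functions $g_l$ ($l\in\N$) of domain $B^*$ that are constant on each class, gathered as $g(\beta):=(g_l(\beta))_{l\in\N}$;
\item pairs $(E_j,G_j)_{j\in\N}$ of subsets of $B^+$.
\end{itemize}
A sequence of words is \textbf{fair} if, for every $j$, it has infinitely many terms in $E_j$ whenever it has infinitely many terms in $G_j$. A \textbf{selector} is a map $r:B^*\to B^*$ that is constant on each class and satisfies $r(\beta)\approx\beta$. Given $b_0b_1\dots\in B^\omega$, the corresponding \textbf{$r$-walk} is defined by $t_0:=r(\e)$ and $t_{n+1}:=r(t_nb_n)$.

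\begin{lemma}\label{lem:select}
Assume that $\approx$ only relates words of equal length, or that $g$ has countable range. Then there is a selector $r$ with the following property. Consider an $r$-walk such that $(t_nb_n)_{n\in\N}$ is fair and such that, for every $l$, the sequence $(g_l(t_n))_{n\in\N}$ is eventually constant, with value $y_l$. Then there is $\bb\in B^\omega$ such that:
\begin{enumerate}
\item[\textup{(i)}] the sequence of the prefixes of $\bb$ is fair;
\item[\textup{(ii)}] every prefix of $\bb$ has an extension that is equivalent to some $t_n$;
\item[\textup{(iii)}] for every $l$, infinitely many prefixes $u$ of $\bb$ satisfy $g_l(u)=y_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reindex the pairs so that each of them is listed infinitely often. This does not affect fairness. Well-order $B$, and well-order $B^+$ by comparing lengths first, then lexicographically.

\medskip\noindent\textbf{Blocks.}
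Let $\bw=(w_0,\dots,w_{m-1})$ be a sequence of non-empty words, called blocks, and write $u_k:=w_0\cdots w_{k-1}$ for $k\le m$. Block $k$ is \emph{served} if there is $\eta\in E_k$ with $u_k\sqsubset\eta\sqsubseteq u_{k+1}$. Say that $\bw$ \emph{fits} a word $\beta$ if $u_m\sqsubseteq\beta$ and, for all $k<m$:
\begin{itemize}
\item[(A1)] $g_l(u_{k+1})=g_l(\beta)$ for all $l\le|u_k|$;
\item[(A2)] block $k$ is served, or there is no $\eta\in G_k$ with $u_{k+1}\sqsubset\eta\sqsubseteq\beta$.
\end{itemize}
If $\bw$ fits $\beta$, so do its initial segments. Moreover, (A1) and (A2) are trivial for a block that ends at $\beta$, so
\begin{equation}\label{eq:extend}
\text{if $\bw$ fits $\beta=u_mw$ and $w\ne\e$, then $(w_0,\dots,w_{m-1},w)$ fits $\beta$.}
\end{equation}
The \emph{children} of $\bw$ are its extensions by one block. Well-order them as follows: those whose new block is served come first, and each of the two groups is ordered by the well-order on $B^+$.

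\medskip\noindent\textbf{Defining the selector.}
For a class $K$ of $\approx$, let $T_K$ be the tree of the sequences that fit some element of $K$. Let $\lambda_K$ be its leftmost path: start from the empty sequence, and move to the least child in $T_K$ as long as there is one. Thus $\lambda_K$ is a finite or infinite sequence of blocks. Let $\lambda_K|m$ consist of its first $m$ blocks, or of all of them if there are fewer.

If $\lambda_K$ is finite, it fits some $\beta\in K$ and has no child in $T_K$. By~\eqref{eq:extend}, $\beta$ is the concatenation of $\lambda_K$. Let $r$ map $K$ to this $\beta$.

If $\lambda_K$ is infinite, call $K$ \emph{deep}. A deep class contains words of unbounded length, so deep classes can only exist when $g$ has countable range. Fix then an injection $\nu$ from this range into $\N$. Let $r$ map a deep class $K$ to some element of $K$ that is fitted by $\lambda_K|\nu(g(K))$.

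Now fix an $r$-walk as in the statement. Let $K_n$ be the class of $t_n$, so that $t_nb_n\in K_{n+1}$, and let $y:=(y_l)_{l\in\N}$.

\medskip\noindent\textbf{A sufficient condition.}
It is enough to find an infinite sequence of blocks $(w_k)_{k\in\N}$ and words $\xi_0,\xi_1,\ldots\in\bigcup_nK_n$ such that
\begin{itemize}
\item[$(*)$] for every $m$ and $l$, and for all large enough $i$, the sequence $(w_0,\dots,w_{m-1})$ fits $\xi_i$ and $g_l(\xi_i)=y_l$.
\end{itemize}
Indeed, let $\bb:=w_0w_1\cdots$. Then (ii) is immediate. For $k\ge l$ we have $|u_k|\ge l$, so (A1) for a large $i$ gives $g_l(u_{k+1})=y_l$. This proves (iii).

For (i), assume that $\bb$ has infinitely many prefixes in $G_j$, and let $k$ be any of the infinitely many indices with $(E_k,G_k)=(E_j,G_j)$. Choose $\eta\in G_k$ and $m$ with $u_{k+1}\sqsubset\eta\sqsubseteq u_m$, and choose $i$ such that $(w_0,\dots,w_{m-1})$ fits $\xi_i$. By (A2), block $k$ is served. So $\bb$ has infinitely many prefixes in $E_j$.

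\medskip\noindent\textbf{First case: some $K_n$ is deep and $g(K_n)=y$.}
Take $\lambda_{K_n}$ as the sequence of blocks, and let $\xi_i\in K_n$ be fitted by $\lambda_{K_n}|i$. Then $(*)$ holds.

\medskip\noindent\textbf{Second case: otherwise.}
A value that $g(t_n)$ takes for infinitely many $n$ is equal to $y$. So each value is taken for only finitely many $n$ such that $K_n$ is deep. By the definition of $r$,
\begin{equation}\label{eq:fits}
\text{for every $m$ and all large enough $n$,\quad $\lambda_{K_n}|m$ fits $t_n$.}
\end{equation}
Call an index $j$ \emph{active} if $t_nb_n\in G_j$ for infinitely many $n$. Call a sequence of blocks \emph{safe} if all its blocks of active index are served. Let us prove by induction on $k$ that some safe sequence of $k$ blocks is an initial segment of $\lambda_{K_n}$ for all large $n$. These sequences then extend one another, and by~\eqref{eq:fits} they satisfy $(*)$ with $\xi_n:=t_n$.

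The case $k=0$ is trivial. Let $\bw=(w_0,\dots,w_{k-1})$ be given by the induction hypothesis. Choose $n_0$ such that for all $n\ge n_0$:
\begin{itemize}
\item $\bw$ is an initial segment of $\lambda_{K_n}$, and $\lambda_{K_n}|(k+1)$ fits $t_n$;
\item $g_l(t_n)=y_l$ for all $l\le|u_k|$;
\item $t_nb_n\notin G_j$ for all the indices $j\le k$ that are not active.
\end{itemize}
If $\bw'$ is $\bw$ or a safe child of $\bw$, then for all $n\ge n_0$,
\begin{equation}\label{eq:persist}
\bw'\text{ fits }t_n\quad\Longrightarrow\quad\bw'\text{ fits }t_nb_n.
\end{equation}
Indeed, (A1) persists because it only involves indices $l\le|u_k|$, for which $g_l(t_nb_n)=g_l(t_{n+1})=y_l=g_l(t_n)$. And (A2) persists because a block $j$ that is not served has an index that is not active, so that $t_nb_n\notin G_j$.

Choose $n_1\ge n_0$, with $t_{n_1}b_{n_1}\in E_k$ if $k$ is active. This is possible by fairness. The sequence $\bw$ fits $t_{n_1}$, so it fits $t_{n_1}b_{n_1}$ by~\eqref{eq:persist}. By~\eqref{eq:extend}, $\bw$ has a child in $T_{K_{n_1+1}}$ whose last block ends at $t_{n_1}b_{n_1}$, and this child is safe.

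Let $\bw_n$ denote the least child of $\bw$ in $T_{K_n}$, when there is one. Since served blocks come first, a child of $\bw$ that is smaller than a safe child is safe. Thus $\bw_{n_1+1}$ exists and is safe. Assume that $n>n_1$ and that $\bw_n$ exists and is safe. Then $\bw_n=\lambda_{K_n}|(k+1)$ fits $t_n$, so it belongs to $T_{K_{n+1}}$ by~\eqref{eq:persist}. Therefore $\bw_{n+1}$ exists, is at most $\bw_n$, and is safe. The sequence $(\bw_n)_{n>n_1}$ is non-increasing in a well-order, so it is eventually constant. Its final value completes the induction.
\end{proof}

Two features of this selector are used later. Assume that $\approx$ only relates words of equal length, so that no class is deep. First, the restriction of $r$ to $B^n$ is determined by the restrictions of the data to $B^{\le n}$, and it involves only finitely many of the $g_l$. Second, call a sequence of blocks an \emph{admissible factorization} of $\beta$ if it fits $\beta$ and its concatenation is $\beta$. If all the pairs are empty, then $\lambda_K$ is the lexicographically least admissible factorization of an element of $K$, blocks being compared in the well-order on $B^+$. Indeed, these factorizations lie in $T_K$ and have the same total length, so none is a proper initial segment of another.

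\section{From representatives to uniform strategies}\label{sect:proof}

This section proves the first three items of Theorem~\ref{thm:main}, and Corollary~\ref{cor:colors}. Throughout, $\sim$ is closed by adding a suffix. The first lemma restates $W$-closedness in terms of $\preceq$.

\begin{lemma}\label{lem:zigzag}
If $\sim$ is $W$-closed and $\br\preceq\br'\preceq\br$, then $\br\in W\Leftrightarrow\br'\in W$.
\end{lemma}

\begin{proof}
Let us build histories $\e=\pi_0\sqsubset\pi_1\sqsubset\cdots$ such that $\pi_k$ is equivalent to a prefix of length at least $k$ of $\br$ when $k$ is even, and of $\br'$ when $k$ is odd. Let $k$ be even and $\pi_k\sim\br_{\le i}$. Choose $\gamma$ and $j$ with $\br_{\le i}\gamma\sim\br'_{\le j}$, and let $\pi_{k+1}:=\pi_k\,\gamma\,\br'_{(j,j+k+1]}$. Then $\pi_{k+1}\sim\br'_{\le j+k+1}$. The odd case is symmetric. The run of which all the $\pi_k$ are prefixes meets both $\br$ and $\br'$.
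\end{proof}

Let $s$ be a strategy, and let $R$ be a Rabin condition for $\sim$. Let $\beta\approx\beta'$ iff $h(s,\beta)\sim h(s,\beta')$, and pull the pairs of $R$ back to $B^+$ along $\beta\mapsto h(s,\beta)$. Given functions $g_l$ for which Lemma~\ref{lem:select} applies, let $r$ be its selector, and define
\[
f(\e):=r(\e),\qquad f(\beta b):=r(f(\beta)b),\qquad s':=s\circ f.
\]

\begin{proposition}\label{prop:transfer}
The strategy $s'$ is a $\sim$-strategy, and $h(s',\beta)\sim h(s,f(\beta))$ for all $\beta\in B^*$.

Moreover, let $\br'=h(s',\bb')$ be a run outside $R$, and let $t_n:=f(\bb'_{\le n})$. Assume that for every $l$ the sequence $(g_l(t_n))_{n\in\N}$ is eventually constant, with value $y_l$. Then there is a run $\br=h(s,\bb)$ outside $R$ such that $\br\preceq\br'$ and such that, for every $l$, infinitely many prefixes $u$ of $\bb$ satisfy $g_l(u)=y_l$.
\end{proposition}

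\begin{proof}
The equivalence is proved by induction on $\beta$. It holds for $\e$ because $r(\e)\approx\e$. For the inductive case, let $x:=(s(f(\beta)),b)$. Then
\[
h(s',\beta b)=h(s',\beta)\,x\ \sim\ h(s,f(\beta))\,x=h(s,f(\beta)b)\ \sim\ h(s,f(\beta b)).
\]
So $h(s',\beta)\sim h(s',\beta')$ implies $f(\beta)\approx f(\beta')$. These two words are values of a selector, hence equal, and $s'(\beta)=s'(\beta')$.

Write $\bb'=b_0b_1\cdots$, so that $(t_n)$ is the corresponding $r$-walk. The histories $\br'_{\le n+1}$ and $h(s,t_nb_n)$ extend equivalent histories by the same letter, so they belong to the same sets among the $E_j$ and $G_j$. Since $\br'\notin R$, the sequence $(t_nb_n)$ is fair. Let $\bb$ be given by Lemma~\ref{lem:select}. Property (i) says that $\br\notin R$. Property (ii) gives $\br\preceq\br'$, because $h(s,t_n)\sim\br'_{\le n}$. Property (iii) is the last assertion.
\end{proof}

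\begin{proof}[Proof of Theorem~\ref{thm:main}.\ref{it:win}--\ref{it:comp}]
In each case it remains to choose the $g_l$, and to show that $s'$ is winning for $W\cup R$ if $s$ is. So let $s$ be winning for $W\cup R$, and let $\br'=h(s',\bb')$ be outside $R$. Once the $g_l(t_n)$ are known to be eventually constant, Proposition~\ref{prop:transfer} provides a run $\br=h(s,\bb)\notin R$ with $\br\preceq\br'$. Since $s$ is winning for $W\cup R$, we have $\br\in W$. The goal is to infer $\br'\in W$.

\medskip\noindent\textbf{Under (H3).}
Let all the $g_l$ be constant functions. Then $g$ has countable range, and $\br'\in W$ by strong $W$-closedness.

\medskip\noindent\textbf{Under (H1).}
Fix an enumeration $(\alpha_l)_{l\in\N}$ of $B^*$. Let $\rightsquigarrow$ be the least preorder on $B^*$ that contains $\sqsubseteq$ and $\approx$. Since $\preceq$ is a preorder, $\beta\rightsquigarrow\beta'$ implies $h(s,\beta)\preceq h(s,\beta')$. Let $g_l(\beta):=1$ if $\alpha_l\rightsquigarrow\beta$, and $g_l(\beta):=0$ otherwise. These functions are constant on each class, and $g$ has countable range because $B^*$ is countable. Since $t_n\rightsquigarrow t_{n+1}$, each sequence $(g_l(t_n))_n$ is non-decreasing, hence eventually constant.

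Given $n$, let $l$ be such that $t_n=\alpha_l$. Then $y_l=1$, so $t_n\rightsquigarrow\bb_{\le m}$ for some $m$, and $\br'_{\le n}\sim h(s,t_n)\preceq\br_{\le m}$. Thus $\br'\preceq\br$, and $\br'\in W$ by Lemma~\ref{lem:zigzag}.

\medskip\noindent\textbf{Under (H2).}
Let $(\Sigma^2,Q,q_0,F,\delta)$ recognize $\sim$. For a history $\rho$, let
\[
D_l(\rho):=\{\pi\in\Sigma^l\mid\pi\preceq\rho\},\qquad\text{and let}\qquad g_l(\beta):=D_l(h(s,\beta)).
\]
The set $D_l(\rho)$ depends only on the class of $\rho$, and it can only grow when $\rho$ is extended. Lemma~\ref{lem:select} applies because $\sim$ is time-aware. For $\gamma\in\Sigma^*$, let $\tau(\gamma)$ be the set of the states from which $\gamma\|\gamma'$ leads to $F$ for some $\gamma'\in\Sigma^{|\gamma|}$. For all $\rho\in\Sigma^l$,
\begin{equation}\label{eq:D}
D_l(\rho\gamma)=\{\pi\in\Sigma^l\mid\delta^+(\rho\|\pi)\in\tau(\gamma)\}.
\end{equation}
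So for $n\ge l$, the non-decreasing sequence of the sets $g_l(t_n)=D_l(\br'_{\le n})$ takes at most $2^{|Q|}$ values, and it is eventually constant. Its final value $y_l$ contains $\br'_{\le l}$. Since $D_l(\br_{\le m})=y_l$ for some $m$, we get $\br'_{\le l}\preceq\br_{\le m}$. Thus $\br'\preceq\br$, and $\br'\in W$ by Lemma~\ref{lem:zigzag}.

\medskip\noindent\textbf{Continuity and computability.}
Let $\sim$ be time-aware, and fix the well-order on $B$ and the enumeration $(\alpha_l)$ independently of $s$. The restriction of $s$ to $B^{\le n}$ determines the restrictions to $B^{\le n}$ of $\approx$, of the pulled-back pairs, and of the $g_l$. For the $g_l$ under (H1), this is because lengths do not decrease along $\rightsquigarrow$. So it determines $r$, $f$ and $s'$ on $B^{\le n}$, which proves item~\ref{it:lip}.

If $B$ is finite, each of the three hypotheses implies (H1). Use the construction for (H1), with a computable enumeration. When $\sim$ is computable and $R=\emptyset$, the relations $\approx$ and $\rightsquigarrow$ on $B^{\le n}$, and then $r$ on $B^{\le n}$, are obtained from $s$ by finite search. This proves item~\ref{it:comp}.
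\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:colors}]
The two constraints are closed by adding a suffix. Runs that meet have the same set of colors for the first constraint, and the same numbers of occurrences for the second. So if $B$ is countable, Theorem~\ref{thm:main} applies by (H1).

If $C$ is countable, apply Proposition~\ref{prop:transfer} to a winning $s$, with $R=\emptyset$. For the first item, let the $g_l(\beta)$ list the truth values of ``$c$ occurs along $h(s,\beta)$'', for $c\in C$. For the second item, let them list the truth values of ``$c$ occurs at least $i$ times along $h(s,\beta)$'', for $c\in C$ and $i\in\N$. In both cases $g$ has countable range, and each truth value is non-decreasing along any run. So every run of $s'$ has the same limit truth values as some run of $s$, and it is therefore winning.
\end{proof}

\section{Memory-aware strategies}\label{sect:memory}

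In this section $\sim$ is closed by adding a suffix and recognized by a finite automaton $(\Sigma^2,Q,q_0,F,\delta)$, and $s$ is implemented by $(M,m_0,\sigma,\mu)$ with finite $M$. The action sets are arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:main}.\ref{it:mem}]
Let $s'=s\circ f$ be the strategy built under (H2) with empty pairs. By Proposition~\ref{prop:transfer} and the comments after Lemma~\ref{lem:select}, $f(\beta')$ is the word that carries the least admissible factorization among all the $\beta$ with $h(s,\beta)\sim h(s',\beta')$. The proof describes the admissible factorizations by a nondeterministic automaton, and then tracks the least one.

\medskip\noindent\textbf{Comparing factorizations.}
Encode a factorization of a non-empty $\beta\in B^*$ as a \emph{marked word} over $B\times\{0,1\}$, where the mark $1$ signals the first letter of each block. So the first letter of a marked word is marked. The lexicographic order on factorizations gives a well-order $<$ on the marked words of each length.

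If $z<z'$, then $z\zeta<z'\zeta$ for every letter $\zeta\in B\times\{0,1\}$. To see this, consider the first pair of blocks that differ. If the block of $z$ is shorter, it is not the last block of $z$, so it remains shorter. If the two blocks have equal length, they are both unchanged or both extended by the same letter.

A deterministic \emph{comparator} with five states computes the order from $z\|z'$. Its states are ``equal'', and a provisional and a final verdict for each of $<$ and $>$. Final verdicts never change. From the other states, if exactly one of the two letters is marked, the word carrying the mark is finally declared smaller. If the marks agree, the state ``equal'' moves to a provisional verdict when the letters differ, according to their order in $B$. A provisional verdict becomes final when both letters are marked, and it stands if the input ends.

\medskip\noindent\textbf{Recognizing admissible factorizations.}
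Let $c=h(s,\beta)$ have length $n$. For $l\le i\le|\rho|$, the set $D_l(\rho)$ consists of the prefixes of length $l$ of the elements of $D_i(\rho)$. So condition (A1), for a block made of the letters $i+1$ to $j$, amounts to $D_i(c_{\le j})=D_i(c)$. By~\eqref{eq:D}, this is equivalent to
\begin{equation}\label{eq:test}
X_i\cap\tau(c_{(i,j]})=X_i\cap\tau(c_{(i,n]}),\qquad\text{where }X_i:=\{\delta^+(c_{\le i}\|\pi)\mid\pi\in\Sigma^i\}.
\end{equation}
Condition (A2) is vacuous. For $e\in\Sigma$ and $Y\subseteq Q$, let $\pre_e(Y):=\{q\mid\exists e'\in\Sigma,\ \delta(q,e,e')\in Y\}$. Then $\tau(\e)=F$ and $\tau(e\gamma)=\pre_e(\tau(\gamma))$.

Define a nondeterministic automaton $\mathcal N$ with the $N$ states $(m,q,X,Y,Z)\in M\times Q\times\mathcal P(Q)^3$. The initial states are those with $(m,q,X)=(m_0,q_0,\{q_0\})$. The accepting states are those with $q\in F$ and $Y=Z=F$. On input $x\in\Sigma$ and $(b,\iota)\in B\times\{0,1\}$, and with $e:=(\sigma(m),b)$, there is a transition from $(m,q,X,Y,Z)$ to $(m',q',X',Y',Z')$ iff
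\begin{itemize}
\item $m'=\mu(m,b)$, $q'=\delta(q,x,e)$, and $X'=\{\delta(p,e,e')\mid p\in X,\ e'\in\Sigma\}$;
\item $Y=\pre_e(Y')$;
\item if $\iota=0$, then $Z=\pre_e(Z')$;
\item if $\iota=1$, then $Z=F$ and $X\cap\pre_e(Z')=X\cap Y$.
\end{itemize}
Let $\rho\in\Sigma^n$, and let $z$ be a marked word that encodes a factorization of $\beta\in B^n$. In an accepting computation on $\rho\|z$, the state after $i$ letters must be
\[
\big(\mu^+(\beta_{\le i}),\ \delta^+(\rho_{\le i}\|c_{\le i}),\ X_i,\ \tau(c_{(i,n]}),\ \tau(c_{(i,j]})\big),
\]
where $j$ is the least block boundary with $j\ge i$. The first three components are determined forwards, and the last two backwards. For these values, the test made at the marked letters is~\eqref{eq:test}. So $\mathcal N$ accepts $\rho\|z$ iff $c\sim\rho$ and the factorization is admissible.

\medskip\noindent\textbf{Tracking the least factorization.}
Let $\rho=h(s',\beta')$ be non-empty. For each state $p$ of $\mathcal N$ that is reachable on $\rho\|z$ for some marked word $z$, let $z_p$ be the least such $z$. The \emph{table} of $\rho$ is the partial map that sends each pair $(p,\tilde p)$ of reachable states to the state of the comparator on $z_p\|z_{\tilde p}$. There are at most $6^{N^2}$ such partial maps. Tables are non-empty, so the empty map can serve as the table of the empty history.

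The table determines the action $s'(\beta')$. Indeed, it tells for which accepting $p$ the word $z_p$ is least. This $z_p$ encodes a factorization of $f(\beta')$, so the first component of $p$ is $\mu^+(f(\beta'))$, and $\sigma$ maps it to $s'(\beta')$.

The table of $\rho$ and the action $b$ determine the table of $\rho x$, where $x:=(s'(\beta'),b)$. Indeed, appending a letter preserves $<$. So the least marked word that reaches a state $p'$ along $\rho x$ is the least of the words $z_p\zeta$ such that $\mathcal N$ has a transition from $p$ to $p'$ on $(x,\zeta)$. The state of the comparator on $z_p\zeta\|z_{\tilde p}\tilde\zeta$ is determined by $\zeta$, $\tilde\zeta$ and the entry at $(p,\tilde p)$. Hence the old table and $x$ determine which pairs $(p,\zeta)$ achieve the minimum for each $p'$, and then all the new entries. The tables thus form a memory for $s'$.
\end{proof}

Under strong $W$-closedness, the smaller strategy of~\cite[Section~6]{LR} is correct even for infinite $B$. It suffices to apply K\H{o}nig's lemma to the states of the automata instead of the opponent's actions.

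\begin{proposition}\label{prop:powerset}
If $\sim$ is strongly $W$-closed and $s$ is winning, there is a winning $\sim$-strategy with memory $\mathcal P(M\times Q)$.
\end{proposition}

\begin{proof}
Let $P(\rho):=\{(\mu^+(\beta),\delta^+(\rho\|h(s,\beta)))\mid\beta\in B^{|\rho|}\}$, and order $M$. After a history $\rho$, let \pO{} play $\sigma(m)$ for the least $m$ such that $(m,q)\in P(\rho)$ for some $q\in F$. The candidates for $m$ are the $\mu^+(\beta)$ with $h(s,\beta)\sim\rho$. Their set depends only on the class of $\rho$, and it remains non-empty along the play by closedness by adding a suffix. Since $P(\rho)$ and $x$ determine $P(\rho x)$, this defines a $\sim$-strategy with the required memory.

Let $\br'=x_0x_1\cdots$ be one of its runs. Consider the graph whose level $n$ is $P(\br'_{\le n})$, with an edge labelled $b$ from $(m,q)$ at level $n$ to $(\mu(m,b),\delta(q,x_n,(\sigma(m),b)))$ at level $n+1$. Every level is finite and has a vertex with $q\in F$. By K\H{o}nig's lemma, some infinite path from the root has the property that each of its vertices can reach such a vertex. Its labels form some $\bb$ with $h(s,\bb)\preceq\br'$. So $\br'\in W$.
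\end{proof}

\section{Tightness results}\label{sect:tight}

This section first proves that $W$-closedness is necessary in the sense of Theorem~\ref{thm:converse}. It then shows that countability cannot be dropped from (H1), and that $W\cup R$ cannot be replaced with $W\cap R$. That closedness by adding a suffix cannot be dropped is shown in~\cite[Section~8]{LR}.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
$1\Rightarrow2$. The derived constraint is closed by adding a suffix. Assume that two runs of a derived game meet. The contents of each tape grow without bound, so the two infinite words written on that tape meet, and both or neither are in $W$. So the two runs have the same winner, and Theorem~\ref{thm:main} applies by (H1).

$2\Rightarrow3$ is trivial.

$3\Rightarrow1$. By contraposition, assume that $\br^0\in W$ and $\br^1\notin W$ meet. Cut them into non-empty factors, $\br^i=\gamma^i_0\gamma^i_1\cdots$, such that $\gamma^0_0\cdots\gamma^0_n\sim\gamma^1_0\cdots\gamma^1_n$ for all $n$. By induction on $n$ and closedness by adding a suffix, the $2^{n+1}$ words $\gamma^{i_0}_0\cdots\gamma^{i_n}_n$ are all equivalent.

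Define a derived game whose state is the round number $n\in\N$. At round $n$, the actions $(a,b)\in\{0,1\}^2$ append $\gamma^b_n$ to the second tape and, if $n>0$, they append $\gamma^a_{n-1}$ to the first tape. \pO{} wins by repeating the previous action of \pT{}, since the two tapes then receive the same infinite word. However, the derived constraint identifies all the histories of equal length. So a uniform strategy writes a fixed word on the first tape. By always playing $0$, or always playing $1$, \pT{} writes $\br^0$ or $\br^1$ on the second tape, and one of these two choices defeats that strategy.
\end{proof}

\begin{proposition}\label{prop:omega1}
There are a game $\langle\{0,1\},\omega_1,W\rangle$ and a harmful constraint that is time-aware, closed by adding a suffix, and $W$-closed.
\end{proposition}

\begin{proof}
Fix pairwise distinct sequences $\mathbf x_\alpha\in\{0,1\}^\omega$ for $\alpha<\omega_1$. Let $\langle n,i\rangle:=2^n(2i+1)$, which is injective and greater than $n$. The $n$-th \emph{column} of $\mathbf a=a_0a_1\dots\in\{0,1\}^\omega$ is $(a_{\langle n,i\rangle})_{i\in\N}$. Let $o(\mathbf a)$ be the supremum of the $\alpha$ such that $\mathbf x_\alpha$ is a column of $\mathbf a$. It is a countable ordinal.

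Let $(a_0,b_0)(a_1,b_1)\cdots$ be in $W$ iff $\sup_nb_n\le o(\mathbf a)$. Let two histories be equivalent if they have the same sequence of \pO{} actions and, when non-empty, the same greatest \pT{} action. This constraint is time-aware and closed by adding a suffix. Runs that meet have the same $\mathbf a$ and the same $\sup_nb_n$, so it is $W$-closed. \pO{} wins by playing $\mathbf x_{b_n}(i)$ at round $\langle n,i\rangle$.

Let $s$ be a $\sim$-strategy. There is a function $\varphi:\{0,1\}^+\times\omega_1\to\{0,1\}$ such that, at each round $n\ge1$, $s$ plays $\varphi(a_0\cdots a_{n-1},\max_{i<n}b_i)$. Let $a_0:=s(\e)$. For $n\ge1$, choose $a_n$ inductively so that
\[
S_n:=\{\alpha<\omega_1\mid\varphi(a_0\cdots a_{n-1},\alpha)=a_n\}
\]
is uncountable. This defines $\mathbf a$. Since each $S_n$ is unbounded in $\omega_1$, there are ordinals $o(\mathbf a)<b_0<b_1<\cdots$ with $b_{n-1}\in S_n$ for all $n\geq 1$. Against these actions $s$ plays $\mathbf a$, and loses.
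\end{proof}

The next proposition reuses the game that serves in~\cite[Section~8]{LR} as a counterexample to dropping time awareness.

\begin{proposition}\label{prop:cap}
There are a game $\langle\{0,1\},\{0\},W\rangle$, a strongly $W$-closed constraint $\sim$ that is closed by adding a suffix, and a Rabin condition $R$ for $\sim$, such that $\sim$ is harmful for $W\cap R$.
\end{proposition}

\begin{proof}
Let two histories be equivalent if \pO{} has played $1$ equally often in both. Let $W$ (resp.\ $R$) require that she play $1$ (resp.\ $0$) infinitely often. If $\br\preceq\br'$, she plays $1$ at least as often in $\br'$ as in $\br$, so $\sim$ is strongly $W$-closed. The set $R$ is a Rabin condition for $\sim$, with a single pair whose first component is empty. She wins $W\cap R$ by alternating her actions. But a $\sim$-strategy that plays $0$ once stays in the same class, and so plays $0$ forever.
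\end{proof}

\paragraph*{Limitations}

Theorem~\ref{thm:converse} characterizes harmlessness in all the derived games. In one given game, a constraint may be harmless without being $W$-closed. In particular, the countable compactness of first-order logic, which~\cite{LR} presents as a uniformization problem, is not derived here. Finite memory is proved to be preserved only for $2$-tape regular constraints and $R=\emptyset$, so Corollaries~\ref{cor:colors} and~\ref{cor:energy} make no claim about it. Finally, the bound of Theorem~\ref{thm:main}.\ref{it:mem} is doubly exponential in $|Q|$, and I do not know whether a single exponential suffices.

\end{document}
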